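# When is optimal univariate microaggregation tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation splits a dataset into groups of at least $k$ records and releases one center per group. The univariate case is considered easy, but the known algorithms need optimal groups to be intervals, and this fails for robust distortion measures. We study the problem for a general loss $\rho(|x-c|)$ between a record $x$ and its center $c$. We characterize exactly the losses for which intervals suffice and those for which non-crossing partitions suffice. The latter include the standard robust losses and admit a polynomial algorithm. Under regularity assumptions, we further show that every loss that is flat at zero is tractable, however non-convex it is elsewhere. In contrast, a cusp at zero together with superlinear growth always makes the problem NP-hard. In particular, univariate microaggregation is NP-hard for $\rho(t)=\sqrt t+t^2$. Our polynomial algorithms are exact for a finite set of admissible centers and give approximation schemes for real centers.

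## 1 Introduction

A data holder can protect a numerical attribute by making sure that each published value is shared by at least $k$ records. Microaggregation asks for the least distorted release of this kind. For vector data the problem is NP-hard [4]. For scalar data it is called univariate microaggregation (UM), and it is solved by sorting the records and cutting them into intervals [2, 3].

Stamm and Schaub [1] identified what this approach requires. They call a cost function *ordered minimizable* if some optimal partition always consists of intervals. They verify this property for five costs, solve these in linear time, and give examples where it fails. Two questions remain: which distortion measures are ordered minimizable, and is UM still tractable for the others?

These questions matter for losses that limit the influence of outliers. Under such a loss, a group that is one record short may prefer a distant record to one from its neighbor. Groups then interleave, and no algorithm restricted to intervals finds the optimum.

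| | sublinear growth | superlinear growth |
|---|---|---|
| **flat at zero** | polynomial | polynomial |
| **sharp at zero** | polynomial if concave; NP-hard losses exist | NP-hard |

*Table 1: Complexity of UM for regular losses (Definition 2.2). In three of the four cells, the behavior at the two ends decides the complexity.*

**Contributions.**

- We show that a loss is ordered minimizable if and only if it is superadditive.
- We characterize the losses that always admit a non-crossing optimal partition and solve UM for them. This covers the Cauchy, Welsch, Geman–McClure, Tukey and truncated quadratic losses.
- We give a polynomial algorithm for every regular loss that is flat at zero, although its optimal groups may have to cross.
- We show that UM is NP-hard, and has no fully polynomial approximation scheme unless P = NP, for every regular loss that is sharp at zero and grows superlinearly. To our knowledge, this is the first hardness result for UM with an additive, distance-based cost.

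**Outline.** Section 2 introduces the shortcut gain, which controls the shape of optimal solutions. Section 3 treats three classes of tractable losses, and Section 4 presents the hardness results. Proofs are in the appendix.

### 1.1 Related work

For squared error, Domingo-Ferrer and Mateo-Sanz [2] established the interval structure, and Hansen and Mukherjee [3] derived a polynomial algorithm. The closest work to ours is [1]. Other algorithms for clustering on the line, including size-constrained ones [11] and the recent $O(n\log n)$ algorithm for a prescribed number of clusters [12], also optimize over intervals.

Exchange arguments for consecutive and nested partitions are classical [7, 8]. György and Linder [6] obtain interval cells in entropy-constrained quantization with convex losses. Wu and Zhang [5] prove the quadrangle inequality for monotone losses. For transport on the line with concave costs, the no-crossing rule is well known [9, 10]. Our exchanges belong to this tradition. The additional fact we exploit is that a center lies within the range of its own group, which lets us treat losses that are neither convex nor concave.

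Earlier hardness results concern the plane [4], networks [13], or, on the line, the maximum of the cluster costs [14]. We reduce from the rectilinear Steiner arborescence problem [15, 16].

## 2 Problem formulation and preliminaries

A *loss* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is fixed and is not part of the input.

**Definition 2.1 (UM with loss $\rho$).** We are given records $x_1\le\dots\le x_n$, an integer $k\le n$, and a *codebook* $Z\subseteq\mathbb R$ containing all record values. Find a partition of the records into groups $X$ of size at least $k$ that minimizes the sum of the costs
$$C(X)=\min_{c\in Z}\sum_{x\in X}\rho(|x-c|).$$

The codebook is a finite list or all of $\mathbb R$. With $Z=\mathbb R$, the losses $t^2$ and $t$ give the sums of squared and absolute errors. We write $(a,b]$ for the records $x_{a+1},\dots,x_b$ and $C(a,b)$ for their cost.

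Running times count arithmetic operations, comparisons and evaluations of $\rho$. If values of $\rho$ are known only to within $\epsilon$, our polynomial dynamic programs lose at most $2n\epsilon$.

**Definition 2.2 (Regular losses).** A loss is *regular* if it satisfies the following conditions.

- It is $C^2$ on $(0,\infty)$ with $\rho'>0$.
- $\rho(t)=O(t^\alpha)$ as $t\to0$, for some $\alpha>0$.
- At each of the two ends $t\to0$ and $t\to\infty$, the derivative $\rho'$ is eventually monotone and tends to $0$ or $\infty$.

It is *flat* or *sharp* according as $\rho'$ tends to $0$ or $\infty$ at zero. It is *sublinear* or *superlinear* according as $\rho'$ tends to $0$ or $\infty$ at infinity.

We assume regularity only where we say so.

### 2.1 The shortcut gain

Suppose a group needs a record from distance $v+w$, and another center lies on the way. The record can travel directly. Alternatively, it can join the intermediate group, which passes on one of its own records.

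**Definition 2.3 (Shortcut gain).** For $v,w\ge0$ let
$$G(v,w)=\rho(v)+\rho(w)-\rho(v+w),\qquad D(v,w)=\max\{G(v,w),0\}.$$
The loss is *superadditive* if $D\equiv0$. It has *monotone gain* if $D(u+v,w)\ge D(v,w)$ for all $u,v,w>0$.

The *star* of a group consists of its records and its center. An *arc* joins a record to its center when the two differ, and it *passes over* the points strictly between them. Two disjoint sets *cross* if there are $a<b<a'<b'$ with $a,a'$ in one set and $b,b'$ in the other. We apply this to arcs (as pairs of endpoints), to stars, and to sets of indices.

**Lemma 2.4 (Normal form).** Let the records be distinct, $Z$ finite and $\rho$ strictly increasing. Then some optimal solution has the following properties.

- (a) Each center lies within the range of its group, and the stars are disjoint.
- (b) If the arc from $y$ to $c'$ passes over a center $c$, then $D(|c-y|,|c'-c|)>0$.
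- (c) If two arcs cross, then up to reflection they lead from $x$ to $c$ and from $y$ to $c'$ with $x<y<c<c'$. Moreover $D(u+v,w)<D(v,w)$, where $u=y-x$, $v=c-y$ and $w=c'-c$.

Appendix A.1 proves the lemma and explains how to apply it without its assumptions.

## 3 Tractable univariate microaggregation

### 3.1 Univariate microaggregation for superadditive losses

If shortcuts never gain anything, no arc in the normal form passes over a center. This is exactly the case in which intervals suffice.

**Theorem 3.1.** Every instance with loss $\rho$ has an optimal partition into index intervals if and only if $\rho$ is superadditive. In that case UM on sorted data can be solved with $O(n)$ evaluations of $C$.

For the proof see Appendix A.2. Convexity is sufficient but not necessary, as $\rho(t)=t\min\{t,1\}$ shows.

### 3.2 Univariate microaggregation for losses with monotone gain

A partition of the indices is *non-crossing* if no two groups cross. One group may thus lie in a gap of another.

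**Theorem 3.2.** Every instance with loss $\rho$ has a non-crossing optimal partition if and only if $\rho$ has monotone gain. In that case UM with a finite codebook can be solved in $O(k|Z|n^2)$ time.

**Corollary 3.3.** This algorithm applies to every loss that is convex on $[0,T]$ and concave on $[T,\infty)$ for some $T\in[0,\infty]$.

The proofs and the algorithm are in Appendices A.2 and A.3. The corollary covers $t^p$ for all $p>0$, $\log(1+t^2)$, $1-e^{-t^2}$, $t^2/(1+t^2)$, $\min\{t^2,1\}$ and Tukey's biweight.

### 3.3 Univariate microaggregation for losses that are flat at zero

Crossings can be unavoidable. For example, let $\rho(t)=\log(1+t^2)+\epsilon t^2$ with small $\epsilon>0$. Its gain is positive for some $v,w$ and returns to zero as $v$ grows. Nevertheless, flatness at zero limits how tangled the groups can become.

A *hierarchy* is obtained by repeatedly cutting index intervals in two, from $(0,n]$ down to single records. An interval *splits* a group if the group has records both inside and outside it.

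**Lemma 3.4.** For every flat regular loss there is a constant $W$ with the following property. Every instance has an optimal partition and a hierarchy in which each interval splits at most $W$ groups.

The reason is that long arcs do not cross each other, while the short arcs over any point lead to only boundedly many centers. A dynamic program can then search over all hierarchies.

**Theorem 3.5.** For every flat regular loss, UM with a finite codebook can be solved in $O(n^3(k|Z|+1)^{2W})$ time.

For both proofs see Appendix A.4.

### 3.4 Real centers

**Corollary 3.6.** Let $\rho$ have monotone gain or be flat and regular. If $\rho(t)/t^\beta$ is nonincreasing for some $\beta>0$, then UM with $Z=\mathbb R$ has a fully polynomial approximation scheme. For concave losses it can be solved exactly in $O(kn^3)$ time.

For the proof see Appendix A.5. All examples above satisfy the growth condition.

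## 4 Hard univariate microaggregation

Suppose the loss per unit distance, $\rho(t)/t$, is smallest at a positive finite distance. Records are then best passed along in steps of about that length. Many such chains can run side by side at slightly different offsets, so the line behaves like a two-dimensional grid.

**Theorem 4.1.** Let the loss $\rho$ be $C^2$ on $(0,\infty)$, concave near $0$, and $O(t^\alpha)$ at $0$ for some $\alpha>0$. Assume
$$\inf_{t>0}\frac{\rho(t)}t<\min\Big\{\lim_{t\to0}\frac{\rho(t)}t,\ \liminf_{t\to\infty}\frac{\rho(t)}t\Big\}.$$
Then it is NP-hard to find a solution of UM within a factor $1+n^{-2}$ of the optimum. This holds both for $Z=\mathbb R$ and when $Z$ is the set of record values.

For sharp sublinear losses, the two ends no longer decide the complexity. The loss $\sqrt t$ is tractable, but we have the following.

**Theorem 4.2.** There is a regular loss that equals $\sqrt t$ outside $[0.1,100]$ and satisfies the conclusion of Theorem 4.1.

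Both proofs use a group with two candidate centers to simulate a network node that charges a fixed toll when used. See Appendices A.6 and A.7.

Every sharp superlinear regular loss satisfies the assumptions of Theorem 4.1. Together with Theorem 3.5, this gives our main result.

**Theorem 4.3.** Let $\rho$ be a regular loss that is not both sharp and sublinear. Then UM with a finite codebook is solvable in polynomial time if $\rho$ is flat, and NP-hard if $\rho$ is sharp.

For mixtures of $\ell_p$ errors, Theorems 3.1 and 4.1 and Corollary 3.6 leave no case open.

**Corollary 4.4.** Let $\rho(t)=\sum_j a_jt^{p_j}$ be a finite sum with $a_j,p_j>0$, and let $Z=\mathbb R$. If all $p_j\ge1$, UM needs $O(n)$ evaluations of $C$. If all $p_j\le1$, it can be solved in $O(kn^3)$ time. Otherwise it is NP-hard.

## 5 Conclusions

Having only one variable does not by itself make microaggregation easy. The shortcut gain determines exactly when optimal groups can be ordered and when they can be non-crossing. Tractability extends beyond both classes, but it ends when a cusp at zero meets superlinear growth.

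**Limitations.** We have no complete criterion for sharp sublinear losses, or for losses whose derivative has a finite positive limit at one end. The exponent in Theorem 3.5 depends on the loss and may be large. In the hard instances $k$ grows with $n$, so constant $k$ remains open. Asymmetric and size-normalized costs are outside our model.

**Other size constraints.** Suppose a group of size $m$ pays a penalty $P(m)\in[0,\infty]$, as in the regularized problem proposed in [1]. Replace $P(m)$ by the least total penalty of a partition of $m$. Merging groups with equal centers is then harmless, and all our other exchanges preserve group sizes. The algorithms of Theorems 3.2 and 3.5 therefore remain polynomial if they record exact sizes.

## Appendix

### A.1 Proof of Lemma 2.4

Among the optimal solutions, first minimize the number of groups. Then minimize the number of *passes*, that is, of pairs consisting of an arc and a center it passes over. Finally, maximize the sum of squared arc lengths.

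**(a)** A center outside the range of its group could be moved to the group's nearest record, which would lower the cost. Groups with equal centers could be merged.

Suppose the center $c$ of a group $A$ is a record of another group, whose center is $c'>c$, say. Then $A$ contains a record $z>c$. Exchanging the records $c$ and $z$ replaces $\rho(c'-c)+\rho(z-c)$ by the smaller value $\rho(|c'-z|)$. This contradicts optimality.

**(b)** Let $y<c<c'$, $v=c-y$ and $w=c'-c$. The group of $c$ contains a record $z\ge c$. Since $|c'-z|\le\max\{w,z-c\}$, exchanging $y$ and $z$ changes the cost by
$$\rho(v)+\rho(|c'-z|)-\rho(v+w)-\rho(z-c)\le G(v,w).$$
The exchange also reduces the number of passes. If $z\le c'$, the new arcs cover disjoint parts of $(y,c')\setminus\{c\}$. If $z>c'$, they cover $(y,c)$ and a part of $(c,z)$. Hence $G(v,w)>0$.

**(c)** If two crossing arcs point in opposite directions, exchanging their records yields two shorter arcs. So we may assume $x<y<c<c'$, and (b) gives $G(v,w)>0$.

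Exchanging $x$ and $y$ changes the cost by $G(v,w)-G(u+v,w)$. It preserves the number of passes and raises the sum of squared lengths by $2uw$. The change in cost must therefore be positive, which proves (c). ∎

**Removing the assumptions.** If $Z=\mathbb R$, first restrict $Z$ to the records and the centers of one optimal solution. Now replace $\rho(t)$ by $\rho(t)+\epsilon t$ and $x_i$ by $x_i+i\epsilon$, and add the new records to $Z$. This leaves $D$ unchanged.

There are finitely many choices for the partition, the labels of its centers, and their positions in the sorted order. So one choice is a normal form along a sequence $\epsilon\to0$. By continuity, its limit is optimal for the original instance. In the structural arguments below we may thus work with a normal form.

### A.2 The characterizations in Theorems 3.1 and 3.2

**Sufficiency.** Under monotone gain no two arcs cross, by (c). Let $A$ and $B$ be different stars. Since $B$ is connected by its arcs, each arc of $A$ passes over all of $B$ or none of it.

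A point outside $A$ lies between $a,a'\in A$ exactly when it lies under precisely one of the two segments joining $a$ and $a'$ to the center of $A$. Hence $B$ lies entirely between $a$ and $a'$ or entirely outside. So the stars do not cross.

If $D\equiv0$, suppose that a record of $B$ lies between two records of $A$. Then so does the center of $B$, and an arc of $A$ passes over it. This contradicts (b), so all groups are intervals.

**Necessity.** Take $k-1$ records at $0$, $k-1$ records at $w>0$, and two fixed further records at positions $\le0$. The optimal cost is bounded independently of $k$. As $k\to\infty$, optimal solutions must therefore have one center tending to $0$ and another tending to $w$. Both groups then have exactly $k$ records.

The second group consists of the $k$ records with the smallest extra cost of using the second center instead of the first. This extra cost tends to $-\rho(w)<0$ for a record at $w$. For a record at $-s$ with $s\ge0$, it tends to $\rho(w)-G(s,w)\ge0$. Note that $G(0,w)=0$.

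- If $D(v,w)>0$, put the further records at $-v$ and $0$. For large $k$, the second group consists of $-v$ and the copies of $w$. It is not an interval.
- If $D(v,w)>D(u+v,w)$, put them at $-v$ and $-u-v$. The second group is the same. It now crosses the first group, which contains $-u-v$ and $0$.

**The linear bound.** We recall the argument for the quadrangle inequality [5]. Let $a<b<c<d$. Choose optimal centers $z$ for $(a,d]$ and $z'\in[x_{b+1},x_c]$ for $(b,c]$. If $z\le z'$, serve $(a,c]$ from $z$ and $(b,d]$ from $z'$. Only the records in $(c,d]$ change center, and their distances do not increase. The case $z>z'$ is symmetric. Thus
$$C(a,c)+C(b,d)\le C(a,d)+C(b,c).$$
By [1], an ordered minimizable cost satisfying this inequality can be optimized on sorted data with $O(n)$ evaluations. ∎

### A.3 The algorithm of Theorem 3.2 and proof of Corollary 3.3

Set $x_0=-\infty$ and $x_{n+1}=\infty$. An *anchor* is a pair $(z,\pi)$ with $z\in Z$ and $x_\pi\le z\le x_{\pi+1}$. There are $|Z|+n$ anchors.

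We compute a value $F(a,b)$ for grouping $(a,b]$ on its own. For each anchor and $0\le m\le k$, we also compute a value $R_{z,\pi}(j,m)$. It is the cost of covering $(\pi,j]$ by at least $m$ records sent to $z$, together with intervals charged according to $F$. Start with $R_{z,\pi}(\pi,0)=0$ and $R_{z,\pi}(\pi,m)=\infty$ for $m>0$, and let
$$R_{z,\pi}(j,m)=\min\Big\{R_{z,\pi}(j-1,\max\{m-1,0\})+\rho(|x_j-z|),\ \min_{\pi\le i<j}\big(R_{z,\pi}(i,m)+F(i,j)\big)\Big\}.$$
Define $L_{z,\pi}(i,m)$ symmetrically for $(i,\pi]$. Then set
$$F(a,b)=\min_{\substack{(z,\pi):\ a<\pi\le b\\ 0\le m<k}}\Big(\rho(|x_{a+1}-z|)+L_{z,\pi}(a+1,m)+R_{z,\pi}(b,k-1-m)\Big).$$
We fill the tables by increasing interval length, with $F$ first at each length. Every finite value of $F$ is the cost of a feasible solution.

Conversely, let $(a,b]$ be a union of groups of the normal form, and let $A$ be the group of $x_{a+1}$. Anchor its center at the last record not exceeding it. The stars do not cross, so every other group lies within one maximal run of records outside $A$, on one side of the anchor. Each such run is a shorter union of groups. By induction, $F(a,b)$ is at most the cost of the groups in $(a,b]$. Hence $F(0,n)$ is optimal, and backtracking recovers the partition.

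The running time is $O(kn^2)$ per anchor. To keep only $|Z|$ anchors when records repeat, we use for each $z$ the last admissible position $\pi$. This loses nothing. In the perturbation of A.1, apply Lemma 2.4 with $\rho+\epsilon t$, and let the displacement of the records tend to zero first. Merge groups whose centers then coincide. The exchange in (a) shows that if a center $z$ gives away a copy of $z$ in one direction, its group has no record beyond $z$ in that direction.

So, with copies of $z$ ordered as those sent left, those kept, and those sent right, there are two possibilities. If none is sent right, the group can be anchored after the last copy of $z$. Otherwise, the group ends inside the block of copies of $z$, and an anchor at its last record is needed. Anchors inside blocks therefore cannot be discarded in general, and we retain them. We accordingly count the codebook as a list containing every record with its multiplicity, so that $|Z|\ge n$. With this convention, which is the meaning of $|Z|$ in Theorem 3.2, the algorithm uses all of the at most $2|Z|$ anchors and takes $O(k|Z|n^2)$ time. ∎

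**Proof of Corollary 3.3.** Let $\psi$ be the right derivative of $\rho$. Then
$$G(v,w)=\int_0^v\big(\psi(s)-\psi(s+w)\big)\,ds.$$
If $G(v,w)>0$, some $s<v$ has $\psi(s)>\psi(s+w)$, which forces $s+w\ge T$.

The integrand is then nonnegative at every $s'>s$. For $s'\ge T$ this follows from concavity. For $s'<T$ we have $\psi(s')\ge\psi(s)>\psi(s+w)\ge\psi(s'+w)$. Hence $G(u+v,w)\ge G(v,w)$, and the gain is monotone. ∎

### A.4 Proofs of Lemma 3.4 and Theorem 3.5

We first establish two properties of a flat regular loss.

**(A) There is an $R$ such that $D(u+v,w)\ge D(v,w)$ whenever $u+v\ge R$ and $v+w\ge R$.**

In the superlinear case, choose $R_0$ such that $\rho'(s)\le\rho'(t)$ whenever $s\le t$ and $t\ge R_0$. Then $D(v,w)=0$ if $\max\{v,w\}\ge R_0$, so $R=2R_0$ works.

In the sublinear case, let $\rho'$ be nonincreasing on $[R_0,\infty)$, and put
$$\mu=\min_{0\le v\le R_0}\big(\rho(v+R_0)-\rho(v)\big)>0.$$
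Choose $R\ge2R_0$ with $R_0\rho'(R)\le\mu$. We have
$$G(u+v,w)-G(v,w)=\int_0^w\big(\rho'(v+s)-\rho'(u+v+s)\big)\,ds.$$
If $v\ge R_0$, the integrand is nonnegative. Otherwise $w\ge R_0$. The integrand is then nonnegative for $s\ge R_0$, and its integral over $[0,R_0]$ is at least $\mu-R_0\rho'(R)\ge0$.

**(B) There is a $\delta>0$ such that $D(v,w)=0$ whenever $w\le\delta$ and $v+w\le R$.**

Let $\rho'$ be nondecreasing on $(0,\delta_0]$ with $\delta_0<R$. Choose $\delta\le\delta_0$ with $\rho'(\delta)\le\min_{[\delta_0,R]}\rho'$. Then $\rho'(s)\le\rho'(v+s)$ for $0<s\le w$, and integration gives $G(v,w)\le0$.

**The hierarchy.** Take a normal form. Call an arc *long* if its length is at least $R$, and *short* otherwise. By (A) and (c), long arcs do not cross each other.

Fix a point $p$, and consider the groups with a short arc over $p$ and a center to the right of $p$. These centers lie in $(p,p+R)$. For any two of them, the arc to the farther one passes over the nearer one. By (B) and (b), they are more than $\delta$ apart. Counting both directions, at most $2(R/\delta+1)$ groups have a short arc over $p$.

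Arrange all points of all stars, followed by a dummy point on the right, in order as the vertices of a convex polygon. Extend the long arcs to a triangulation. To each edge $\{s,t\}$ with $s<t$, assign the records in $[s,t)$. The edge from the first vertex to the dummy receives all records. A triangle $s<m<t$ cuts $[s,t)$ into $[s,m)$ and $[m,t)$. After discarding empty and repeated sets, we obtain a hierarchy.

A group split by $[s,t)$ has an arc with exactly one end in $[s,t)$. If this arc is long, it cannot cross $\{s,t\}$, so one of its ends is $s$ or $t$. The stars are disjoint, so this accounts for at most two groups. If the arc is short, it passes over a point just left of $s$ or just left of $t$. Thus $W=2+4\lceil R/\delta+1\rceil$ works. ∎

**The algorithm.** A state consists of an index interval and a multiset of at most $W$ pairs $(z,m)\in Z\times\{1,\dots,k\}$. It describes partitions of the interval into *finished* groups of size at least $k$ and *unfinished* groups. Each pair gives the center of an unfinished group and its size, capped at $k$. For each state we store the cheapest partition found.

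A single record forms a group with any center, and this group may be finished if $k=1$. For a longer interval, try every cut and every pair of states for the two parts. In all possible ways, join pairs of unfinished groups from opposite parts that have equal centers, and declare some groups of capped size $k$ finished. Keep the results with at most $W$ unfinished groups.

Each pair of states gives only constantly many results, which yields the stated running time. Every entry for $(0,n]$ without unfinished groups is feasible. Following the hierarchy of Lemma 3.4, with exactly the split groups unfinished, shows that the optimal cost is reached. ∎

### A.5 Proof of Corollary 3.6

Divide each gap between consecutive record values into $\lceil2/\epsilon\rceil$ equal parts. Use the resulting $O(n/\epsilon)$ points as the codebook.

If an optimal real center lies in a gap of length $\Lambda$, round it toward the nearer end of the gap. It moves by at most $\epsilon\Lambda/2$, and only away from records at distance at least $\Lambda/2$. Distances therefore grow by a factor of at most $1+\epsilon$, and the cost by a factor of at most $(1+\epsilon)^\beta$. Now apply Theorem 3.2 or 3.5.

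For concave $\rho$, the cost of a group is a concave function of its center within each gap. Some record is therefore an optimal center. ∎

### A.6 Simulating networks with tolls

A *toll network of size $M$* has at most $M$ sites, forming a set $U\subseteq\{-M,\dots,M\}^d$ with $d\le3$. There is a *link* of unlimited capacity from $p$ to $q$ whenever $q-p$ is a standard unit vector $e_i$. Each site has an integer supply $b_p$ and a toll $\tau_p\in\{0,1\}$. We require
$$\sum_p b_p=0,\qquad \sum_p|b_p|\le M,\qquad \tau_p=0\ \text{ if } b_p\ne0.$$
A *flow* is nonnegative and has net outflow $b_p$ at each site $p$. It pays the tolls of the sites it enters. We assume that a flow exists, and denote the least total toll by $K$.

A rational vector $\lambda\in\mathbb R^d$ is a *layout* if every nonzero difference $y=q-p$ of sites satisfies $|\langle y,\lambda\rangle|\ge2/M$ and, unless $y\in\{e_1,\dots,e_d\}$,
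$$\rho\big(|\langle y,\lambda\rangle|-1/M\big)\ \ge\ \sum_i y_i\,\rho(\lambda_i)+1/M.\tag{1}$$

**Lemma A.1.** Let the loss $\rho$ be concave near $0$ and $O(t^\alpha)$ at $0$. Let it be $C^1$ with $\rho'>0$ on a neighborhood of a fixed compact interval $J\subset(0,\infty)$. Given a toll network of sufficiently large size $M$ and a layout in $J^d$, one can construct a UM instance in time polynomial in $M$ and the input length. From any $(1+n^{-2})$-approximate solution of this instance, for any codebook, one can compute $K$ in polynomial time.

*Proof.* All constants depend only on $\rho$ and $J$. Choose an integer $r\ge1$ and a constant $\mu>0$ with $\mu t\le\rho(t)\le t^{1/r}$ for small $t$. Let $0<\sigma_-\le\rho'\le\sigma_+$ near $J$. Set
$$g=M^{-4r},\qquad H=2M^{4r-2},\qquad k=HM^5,$$
so that $\rho(g)\le M^{-4}$.

For each site $p$, let $P_p=\langle p,\lambda\rangle$ and $m_p=(k+Hb_p)/2-\tau_p$. Place $m_p$ records at $P_p$ and $m_p+2\tau_p$ records at $P_p+g$. Site $p$ then has $k+Hb_p$ records, and $n=k|U|$. Define
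$$\varphi(p)=\sum_i p_i\big(\rho(\lambda_i-g)-\rho(g)\big),\qquad B=\rho(g)\sum_p m_p-H\sum_p b_p\varphi(p).$$

**Upper bound.** Take an integral flow of toll $K$. Give site $p$ the center $P_p$, unless it is an unused toll site, which gets the center $P_p+g$. For each unit of flow from $p$ to $q$, assign $H$ records at $P_p+g$ to the group of $q$. All other records stay in the group of their own site.

The network is acyclic, so at most $HM$ records leave any site, and enough records are available. Every group has size $k$. Moving one record along a link in direction $e_i$ changes its cost by $\rho(\lambda_i-g)-\rho(g)=\varphi(q)-\varphi(p)$. Therefore
$$\mathrm{OPT}\le B+2K\rho(g)=O(kM^{-3}).$$
Since $n^{-2}\,\mathrm{OPT}\le1/k<2\mu g$, any $(1+n^{-2})$-approximate solution satisfies
$$\text{cost}<B+2(K+1)\rho(g).\tag{2}$$

**Shape of a cheap solution.** Consider any solution satisfying (2), with arbitrary real centers. Each of the two locations of a site holds at least $k/4$ records. If no center were within $M^{-2}$ of $P_p$, the cost would be at least $\mu kM^{-2}/4$, which is too large.

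The sites are at least $2/M$ apart, and there are at most $|U|$ groups. So each site $p$ has exactly one group. This group has size exactly $k$ and center $P_p+\theta_p$ with $|\theta_p|\le M^{-2}$.

Call a record a *migrant* if it belongs to the group of another site. Each migrant costs at least $\mu/M$, so there are $O(kM^{-2})$ of them. In particular, each location keeps at least $k/5$ of its records. The net number of migrants leaving $p$ is $Hb_p$.

**Cost of the migrants.** Suppose a migrant goes from $p$ to $q$, and this pair is not a link. Its distance is at least $|\langle q-p,\lambda\rangle|-1/M$. The sum in (1) differs from $\varphi(q)-\varphi(p)$ by $O(M^{-3})$. So the migrant costs at least
$$\varphi(q)-\varphi(p)+\rho(g)+\frac1{2M}.$$
Let $I_0$ be the number of such migrants.

A migrant along a link in direction $e_i$ costs at least
$$\rho(\lambda_i-g+\theta_q)\ \ge\ \varphi(q)-\varphi(p)+\rho(g)+h(\theta_q),$$
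where $h(\theta)=\min\{\sigma_-\theta,\sigma_+\theta\}$. Let $I_q$ be the number of migrants entering $q$ along links, and $O_q$ the number of all migrants leaving $q$.

**Cost at a site.** Suppose site $q$ keeps $n_0$ records at $P_q$ and $n_1$ records at $P_q+g$. Their cost, together with the terms $h(\theta_q)$ above, equals $f(\theta_q)$, where
$$f(\theta)=n_0\,\rho(|\theta|)+n_1\,\rho(|\theta-g|)+I_q\,h(\theta).$$
For $-M^{-2}\le\theta\le0$ we have $f(\theta)\ge f(0)$, because $n_0\mu\ge I_q\sigma_+$. On $[0,g]$ the function is concave, and for $\theta\ge g$ it is nondecreasing. Hence
$$f(\theta_q)\ge\min\{f(0),f(g)\}\ge(m_q-O_q)\rho(g)+\min\{2\tau_q\rho(g),\ \sigma_-gI_q\}.$$
Summing over all sites and migrants gives
$$\text{cost}\ge B+\sum_q\min\{2\tau_q\rho(g),\ \sigma_-gI_q\}+\frac{I_0}{2M}.\tag{3}$$

**Recovering $K$.** Let $S$ consist of the sites with $\tau_q=0$ or $I_q\ge H/(2M)$. We have $\sigma_-gH/(2M)=\sigma_-M^{-3}\ge2\rho(g)$. So each toll site in $S$ contributes $2\rho(g)$ to (3). By (2), the set $S$ contains at most $K$ toll sites. Also $I_0=0$, since $2(K+1)\rho(g)=O(M^{-3})$.

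Suppose no flow uses only links ending in $S$. By the max-flow min-cut theorem, there is then a set $A$ of sites with total supply at least $1$ that no such link leaves. At least $H$ migrants leave $A$, and all of them enter sites outside $S$. But at most $|U|\cdot H/(2M)\le H/2$ migrants enter such sites, a contradiction.

Thus some flow enters only sites of $S$, and $S$ contains exactly $K$ toll sites. The set $S$ can be read off from the partition. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

In the rectilinear Steiner arborescence problem we are given terminals $T\subseteq\{0,\dots,N\}^2\setminus\{0\}$. We seek the fewest unit grid edges, directed right or up, along which the origin reaches every terminal. This is NP-hard with $N$ in unary. Indeed, the geometric problem is strongly NP-complete [15], and it has an optimal solution on the horizontal and vertical lines through the terminals and the origin [16]. We may assume that $N$ is large.

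Let $\Gamma$ consist of the points of $\{0,\dots,2N\}^2$ with at most one odd coordinate. The points with one odd coordinate represent grid edges and have toll $1$. All other tolls are $0$. The origin has supply $|T|$, and each doubled terminal has supply $-1$. The least toll of $\Gamma$ is the optimum of the arborescence problem. By Lemma A.1, it remains to find layouts.

**Proof of Theorem 4.1.** Let $s=\min_{t>0}\rho(t)/t>0$, and let $L$ be the largest minimizer. There is an $s'>s$ with $\rho(t)\ge s't$ for all $t\ge3L/2$.

The function $\rho(t)-st$ and its derivative vanish at $L$, and the function is positive to the right of $L$. So there are rational $\ell>L$ arbitrarily close to $L$ with $\rho''(\ell)>0$. Fix one that also satisfies
$$\rho(\ell)<s'\ell,\qquad 0<\sigma:=\rho'(\ell)<\lim_{t\to0}\rho(t)/t.$$
For a small fixed $\epsilon>0$ and all integers $a\ge2$, we then have
$$\rho(a\ell-\epsilon)\ge s'(a\ell-\epsilon)\ge a\rho(\ell)+\epsilon.\tag{4}$$

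Use the network $\Gamma$ with $w=N^{-2}$, $M=w^{-3}$ and $\lambda=(\ell+w,\ell-w)$. Let $J$ be a small interval around $\ell$. For a difference $y\ne0$ of sites, put $a=y_1+y_2$ and $b=y_1-y_2$. Then $|a|,|b|\le4N$ and $|\langle y,\lambda\rangle|=|a\ell+bw|\ge w\ge2/M$. Moreover,
$$\sum_i y_i\rho(\lambda_i)=a\big(\rho(\ell)+O(w^2)\big)+b\big(\sigma w+O(w^2)\big).$$
We check (1) for large $N$.

- **$a\le-1$.** The right side of (1) is negative.
- **$a\ge2$.** The right side is $a\rho(\ell)+O(1/N)$, and (4) applies.
- **$a=0$.** The right side is at most $|b|w(\sigma+O(w))$. The left side is at least $\sigma'(|b|w-w^3)$ for a fixed $\sigma'>\sigma$.
- **$a=1$.** Here $b$ is odd, and $b=\pm1$ gives the two unit vectors. As a function of $b$, the sum $\sum_i y_i\rho(\lambda_i)$ is the linear interpolant of $\rho(\ell+bw)$ at $b=\pm1$. We have $\rho''\ge\kappa>0$ near $\ell$. For $|b|\ge3$, the value $\rho(\ell+bw)$ therefore exceeds the interpolant by at least $\kappa w^2(b^2-1)/2\ge4\kappa w^2$. The two terms $1/M$ in (1) cost only $O(w^3)$.

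So $\lambda$ is a layout. ∎

**Proof of Theorem 4.2.** On $[0.9,6]$ let
$$\rho(t)=t+\epsilon\,(t-1)^2(t-\sqrt2)^2(t-\sqrt3)^2$$
with a small fixed $\epsilon>0$. Extend this smoothly, with $\rho'>0$, so that $\rho(t)=\sqrt t$ outside $[0.1,100]$ and $\rho(t)>t$ on $(0,0.9]$. This loss is regular.

Define the *height* of $(a,b,c)\in\mathbb Z^3$ as $a\sqrt2+b\sqrt3+c$. We build a new network from $\Gamma$.

- Replace each toll point $(a,b)$ by the single site $(a,b,c)$ with height in $[2,3)$. It keeps toll $1$.
- Replace each other point $(a,b)$ by the *column* of five sites $(a,b,c)$ with height in $[0,5)$. These have toll $0$.
- Give the bottom of each column the supply of the original point plus $|T|$, and give its top the supply $-|T|$.

Since $\sqrt2,\sqrt3<2$, each toll site is linked to the same two columns as in $\Gamma$. The added supplies send $|T|$ units up every column. At most $|T|$ units pass through any point of $\Gamma$, so any movement down a column can be realized by reducing this upward flow. Thus flows in $\Gamma$ lift to the new network. Conversely, contracting the columns turns a flow in the new network into a flow in $\Gamma$. The least toll is therefore unchanged.

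Let $y\ne0$ be a difference of sites, and let $\xi\in(-5,5)$ be its height. Then $\xi$ is a nonzero algebraic integer in $\mathbb Q(\sqrt2,\sqrt3)$ whose conjugates are $O(N)$. Its norm is a nonzero integer, so $|\xi|=\Omega(N^{-3})$. If $y\notin\{e_1,e_2,e_3\}$, the same bound holds for $\xi-1$, $\xi-\sqrt2$ and $\xi-\sqrt3$. In that case
$$\rho(|\xi|)\ \ge\ \xi+\Omega(N^{-6})\ =\ y_1\rho(\sqrt2)+y_2\rho(\sqrt3)+y_3\rho(1)+\Omega(N^{-6}).$$

Take $M=N^{14}$, $J=[1,2]$, and a rational $\lambda\in J^3$ within $M^{-2}$ of $(\sqrt2,\sqrt3,1)$. The loss is Hölder continuous with exponent $1/2$ on $[0,6]$. Passing from the last inequality to (1) therefore changes both sides by $O(M^{-1/2})=O(N^{-7})$. Also $|\langle y,\lambda\rangle|\ge2/M$. So $\lambda$ is a layout, and Lemma A.1 applies. ∎
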